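# Balanced Localized Conformal Prediction: Finite-Sample Coverage at Every Center and Bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Guan's localized conformal prediction has distribution-free marginal coverage, but its coverage near a given feature value is controlled only asymptotically and under smoothness assumptions. We replace its single calibration equation by a small linear program with a parameter $k$. Marginal coverage remains exact. In addition, for every distribution and every weight function $g$ on $\mathbb R^p$, the $g$-weighted coverage error is at most a constant times $(\sqrt k/n)\int|D^pg|$. This bound is invariant under translation and dilation, so one prediction set is calibrated at all centers and all bandwidths. The price is a term of order $1/k$ in the mean squared conditional coverage error, and we prove that this trade-off is optimal up to constants. We also obtain asymptotic conditional coverage, in mean square, with no smoothness in the features and no condition on their distribution.

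## 1 Introduction

Let $Z_i=(X_i,Y_i)\in\mathbb R^p\times\mathbb R$, $i=1,\dots,N$, where $N=n+1$. We observe $Z_1,\dots,Z_n$ and $X_N$. For a target level $\alpha\in(0,1)$, conformal prediction (Vovk et al., 2005) turns a score function $V(x,y)$ into a set satisfying

$$\mathbb P\{Y_N\in C(X_N)\}\ge\alpha \tag{1.1}$$

whenever the data are exchangeable. Localized conformal prediction (LCP; Guan, 2023) weights the scores by a localizer such as $H_h(x,x')=e^{-\|x-x'\|/h}$. Its main result, Theorem 2.1 of that paper, is that a suitable adjustment of the quantile level preserves (1.1).

The purpose of localizing is to obtain the right coverage in each part of the feature space. For a bounded weight function $g$, define

$$\operatorname{gap}(g)=\mathbb E\big[g(X_N)\big(\mathbf 1\{Y_N\in C(X_N)\}-\alpha\big)\big],\qquad \operatorname{cov}(g)=\alpha+\frac{\operatorname{gap}(g)}{\mathbb E g(X_N)}.$$

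For $g\ge0$, $\operatorname{cov}(g)$ is the coverage when the law of the test feature is tilted by $g$. Guan's theorem controls only $g\equiv1$. Hore and Barber (2025) note that no distribution-free local guarantee is known for LCP. Proposition 2.4 below shows that its gap can stay bounded away from zero even for its own localizer.

Exact conditional coverage is impossible for informative procedures (Vovk, 2012; Lei and Wasserman, 2014), and several relaxations have been studied. Tibshirani et al. (2019) handle one center and bandwidth, with a set that changes when they change. Barber et al. (2021) give one-sided coverage over a VC class of sets, with efficiency when the local sample size exceeds a logarithmic factor. Randomly localized conformal prediction (Hore and Barber, 2025) has, for Lipschitz $g$, an undercoverage bound of the order of its bandwidth. Gibbs et al. (2025) obtain zero gap on a finite-dimensional space of weights. For infinite-dimensional spaces their gap is expressed through a fitted penalty. Duchi (2025) proves bounds of order $n^{-1/2}$, up to logarithms, which also hold conditionally on the calibration data. Min et al. (2026) and Conrad et al. (2026) give conditional coverage rates for localized methods under regularity assumptions.

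Our construction starts from the observation that LCP accepts a fraction $\alpha$ of the $N$ points, preferring those with small local rank. We divide the features into cells of at most about $k$ points and require the accepted points to be evenly spread in each cell. We call the result balanced LCP (BLCP).

For example, suppose the conditional score distribution is Lipschitz in $x$ and the feature density is bounded above and below. The known conditional coverage error of LCP is then $n^{-1/(p+2)}$ up to logarithms (Min et al., 2026). With $k$ close to $n^{2/(p+2)}$, BLCP has the same rate. Whether or not those assumptions hold, it also satisfies

$$\sup_{x_0,h}\big|\operatorname{gap}(H_h(x_0,\cdot))\big|=O\big(n^{-(p+1)/(p+2)}\big).$$

At the same accuracy, the bound of Hore and Barber for one fixed Lipschitz weight has order $n^{-1/(p+2)}$.

The contributions are the following.

- Theorem 2.1 strengthens the marginal guarantee of LCP to a two-sided, distribution-free guarantee for all weights with $p$ integrable derivatives. After a small level adjustment, (1.1) holds without error under every localizer of effective sample size at least $k$.
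- Theorems 3.1 and 3.2 show that the price is of order $1/k$ and that no procedure can pay less. Neither bound has a logarithmic factor.
- Theorem 4.1 gives conditional coverage in mean square without smoothness or design assumptions. Theorem 4.3 shows that the pointwise rate of LCP is retained.

Proofs are in Appendices A–C. Results of Guan (2023) are numbered as in its arXiv version.

## 2 BLCP: A generalization of localized conformal prediction

### 2.1 Notations

Fix integers $1\le k\le N$ and $r\ge p$. Write $|D^sg|=\sum_{|\beta|=s}|\partial^\beta g|$. Inequalities between vectors are coordinatewise. The positive constants $K$ and $\kappa$ may change from line to line. They depend only on $p,r,\alpha$, and on $L$ and $\phi$ where these appear.

Let $V_i=V(Z_i)$. For a localizer $H$, the local ranks of LCP are

$$T_i=\sum_{j\ne i}p^H_{ij}\,\mathbf 1\{V_j<V_i\},\qquad p^H_{ij}=\frac{H(X_i,X_j)}{\sum_{l=1}^N H(X_i,X_l)}. \tag{2.1}$$

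More generally, $T\in\mathbb R^N$ may be any *equivariant* statistic, meaning that permuting the data permutes $T$ in the same way. This allows $T_i=V_i$, as well as scores and localizers fitted symmetrically to all $N$ observations.

**Cells.** A dyadic cube is a set $2^j(z+[0,1)^p)$ with $j\in\mathbb Z$ and $z\in\mathbb Z^p$. Let $\nu(A)=\#\{i\le N:X_i\in A\}$. Take the least $J\ge0$ for which $[-2^J,2^J)^p$ contains all features. The *starting cubes* are the dyadic cubes of side $2^J$ that contain a feature. Beginning with these, process a cube $Q$ as follows.

1. If $\nu(Q)\le2k$, output $Q$ and stop.
2. Otherwise, consider the dyadic cubes $I\subseteq Q$ with $\nu(Q\setminus I)\le k$. Each holds more than half of the features in $Q$, so they are nested. Their intersection $Q'$ is a dyadic cube or a point, and $\nu(Q')>k$.
3. If $Q'$ is a point, output $Q'$ and $Q\setminus Q'$, and stop.
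4. If $Q'=\prod_l[a_l,b_l)$, consider each face of $Q'$ whose distance $d$ from the corresponding face of $Q$ is positive. Form the box consisting of the points of $Q\cap\prod_l[a_l-d,b_l+d)$ beyond that face, that is, with $x_j<a_j$ or $x_j\ge b_j$ as appropriate. List these boxes in a fixed order and output each with the earlier ones removed. Then process the $2^p$ children of $Q'$.

By Lemma A.1, the output sets partition the starting cubes. A *cell* is a nonempty set of the form $\{i:X_i\in A\}$, where $A$ is an output set.

### 2.2 BLCP and its coverage guarantee

For a cell $S$, let $\mathcal B_S$ be the set of $c\in[0,1]^S$ satisfying

$$\sum_{i\in S}(c_i-\alpha)\,\pi(X_i)=0\quad\text{for all polynomials $\pi$ of degree less than } r, \tag{2.2}$$

$$\Big|\sum_{i\in S}(c_i-\alpha)\,\mathbf 1\{X_i\le u\}\Big|\le\sqrt k\quad\text{for all }u\in\mathbb R^p. \tag{2.3}$$

This polytope contains the constant vector $\alpha$. Put $\mathcal B=\prod_S\mathcal B_S$. Let $\hat c$ be the minimizer of $\sum_ic_iT_i$ over $\mathcal B$ that has the smallest Euclidean norm, and write $\hat c(y)$ for its value when $Y_N=y$. With an independent $W\sim\operatorname{Unif}(0,1)$, the BLCP set is

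$$C(X_N)=\{y:W\le\hat c_N(y)\}.$$

**Theorem 2.1.** *Let $Z_1,\dots,Z_N$ be exchangeable and let $T$ be equivariant.*

*(i) $\mathbb P\{Y_N\in C(X_N)\}=\alpha$.*

*(ii) For every bounded $g\in C^p(\mathbb R^p)$, with $K$ depending only on $p$ and $r$,*

$$|\operatorname{gap}(g)|\le K\,\frac{\sqrt k}{N}\int_{\mathbb R^p}|D^pg|.$$

*(iii) Suppose also that the features are i.i.d. on $[0,1)^p$ with density at least $1/L$. Then for every integer $s\in[p,r]$ and every $g\in C^s(\mathbb R^p)$,*

$$|\operatorname{gap}(g)|\le\frac{K}{\sqrt k}\Big(\frac kN\Big)^{s/p}\int_{[0,1)^p}|D^sg|.$$

The procedure does not depend on $g$ or $s$, and no part of the theorem restricts the law of $Y$ given $X$. Since $\int|D^pg|$ is unchanged by translating or dilating $g$, part (ii) treats all centers and bandwidths alike.

**Corollary 2.2.** *For exchangeable data, there is $K_0=K_0(p,r)$ such that for all $x_0\in\mathbb R^p$ and $h>0$,*

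$$\big|\operatorname{cov}(H_h(x_0,\cdot))-\alpha\big|\le\frac{K_0\sqrt k}{N\,\mathbb EH_h(x_0,X_N)}.$$

*If BLCP is run at level $\alpha'=\alpha+K_0/\sqrt k<1$, then*

$$\alpha\le\operatorname{cov}(H_h(x_0,\cdot))\le\alpha+2K_0/\sqrt k\qquad\text{whenever }N\,\mathbb EH_h(x_0,X_N)\ge k.$$

**Remark 2.3.** LCP at level $\tilde\alpha$ accepts point $i$ exactly when the rank (2.1) satisfies $T_i<\tilde\alpha$. If we use a single cell and keep only the constraint $\sum_i(c_i-\alpha)=0$, then $\hat c$ accepts the smallest ranks and shares the remaining mass equally among ties. In that case $\{y:\hat c_N(y)>0\}$ is the set in Guan's Theorem 2.1, and the randomized set is that of Guan's Theorem 2.6. In general, by Lemma A.3, the constant $\tilde\alpha$ becomes a function of $x$.

Several ingredients come from earlier work. Under (2.2) alone, $1-\hat c$ is a vector of regression rank scores (Gutenbrunner and Jurečková, 1992). Using such dual variables for randomized conformal prediction, and passing from linear constraints to weighted coverage, is due to Gibbs et al. (2025). Constraint (2.3) resembles the taut string constraint of Davies and Kovac (2001). Partitions into differences of dyadic cubes appear in Cohen et al. (1999), following Birman and Solomyak (1967). What is new here is that their combination gives a scale-free bound for every feature distribution at the optimal cost.

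LCP itself has no guarantee of this kind.

**Proposition 2.4.** *Let $p=1$ and $\alpha\ge3/4$. For every bandwidth sequence $h_n>0$, there are distributions $P_n$ and centers $x_n$ such that $g_n=H_{h_n}(x_n,\cdot)$ has $\mathbb Eg_n(X_N)\to1/2$, while LCP with localizer $H_{h_n}$ has $\operatorname{cov}(g_n)\to\alpha-(1-\alpha)/7$.*

## 3 Sample-splitting BLCP

### 3.1 The cost of balancing

Coverage alone does not make a set useful: the rule $c\equiv\alpha$ has zero gap. We therefore compare BLCP with the oracle set.

From now on the data are i.i.d., the score $V$ is fixed, and $F(v\mid x)=\mathbb P(V_1\le v\mid X_1=x)$ is continuous in $v$. The oracle set $C^*(x)=\{y:F(V(x,y)\mid x)\le\alpha\}$ has conditional coverage exactly $\alpha$. For any procedure with auxiliary randomness $W$, define

$$\Delta=\mathbb P\{Y_N\in C(X_N)\,\triangle\,C^*(X_N)\mid Z_1,\dots,Z_n,X_N,W\},\qquad\mathcal E=\mathbb E\Delta^2.$$

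The coverage given $(Z_1,\dots,Z_n,X_N,W)$ differs from $\alpha$ by at most $\Delta$. Equality holds when $C(X_N)$ is a sublevel set of the score, and then $\mathcal E$ is the mean squared conditional coverage error.

Suppose that $T_i=\hat F_i(V_i)$, where the function $\hat F_i$ is computed from the features and $(Y_j)_{j\ne i}$. The ranks (2.1) have this form. Put

$$e_i=\sup_v|\hat F_i(v)-F(v\mid X_i)|,\qquad\delta^2=\frac1N\sum_{i=1}^N\mathbb Ee_i^2.$$

**Theorem 3.1.** *For every feature distribution, BLCP satisfies $\mathcal E\le K/k+32\,\delta^2$.*

The term $\delta^2$ is the estimation error of the ranks, so balancing does not change the order of the bound once $k\ge\delta^{-2}$. The constant $K$ is uniform over levels in a compact subset of $(0,1)$, and moving the oracle level from $\alpha'$ to $\alpha$ changes $\Delta$ by at most $\alpha'-\alpha$. Hence the adjusted procedure in Corollary 2.2 also has $\mathcal E\le K(1/k+\delta^2)$ when $\alpha'\le(1+\alpha)/2$.

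### 3.2 Implementation

The program separates over cells, so only the cell of the test point is needed. If its features all coincide, the solution is obtained by sorting. Otherwise the program has at most $2k$ variables and $2(2k)^p$ nontrivial inequalities of type (2.3). The ranks (2.1) take at most $2n+1$ different values as $V_N$ varies, so that many programs determine the set.

One may instead take $T_i=\tau(X_i,V_i)$ for a fixed function $\tau$ that is nondecreasing in its second argument. Examples are the raw score and a local rank computed against the training set. If $c$ and $c'$ are optimal for $T_N=t$ and $T_N=t'$, adding the two optimality inequalities gives $(t'-t)(c'_N-c_N)\le0$. The accepted scores therefore form a lower half-line, possibly empty or all of $\mathbb R$.

### 3.3 Choice of $k$

A larger $k$ lowers the cost $1/k$ and raises the gap $\sqrt k/N$. This trade-off cannot be improved, even by a procedure that needs to be accurate at only one known distribution.

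**Theorem 3.2.** *Let $P_0$ have features on $[0,1)^p$ with density in $[1/L,L]$, and let $F(\cdot\mid x)$ be continuous. Let $\phi:\mathbb R^p\to[0,1]$ be continuous and integrable, with $\phi(0)>0$. There is $\kappa>0$ with the following property.*

*Let $k\in[1,N]$ be real, put $h=(k/N)^{1/p}$, and consider any procedure with $\mathcal E\le\kappa/k$ under $P_0$. Then there are a center $x_0$ and a distribution $P_1$ with the same feature law as $P_0$ such that, for $g=\phi((\cdot-x_0)/h)$ and i.i.d. data from $P_1$,*

$$N\,\mathbb Eg(X_N)\ge\kappa k,\qquad\operatorname{gap}(g)\le-\kappa\sqrt k/N.$$

To compare with BLCP, apply this with $k$ replaced by a constant multiple of $k$. Taking $\phi(u)=e^{-\|u\|}$ shows that, for large $k$, the first bound in Corollary 2.2 has optimal order among procedures with $\mathcal E=O(1/k)$. It also shows that, for $k$ up to a constant multiple of $N$, the second guarantee forces $\mathcal E$ to be at least of order $1/k$.

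For smooth compactly supported $\phi$ we have $\int|D^sg|\le Kh^{p-s}$. Thus parts (ii) and (iii) of Theorem 2.1 are optimal too, simultaneously for all $s\in[p,r]$. BLCP attains these bounds whenever $k\le\delta^{-2}$. At a known $P_0$ one can take $\delta=0$, so the whole range of $k$ is attained.

## 4 Local behavior of BLCP

**Asymptotic conditional coverage.** Guan's Theorem 5.2 assumes a feature density bounded below, Lipschitz dependence on $x$, and a suitable bandwidth sequence. For convergence in mean square, balancing the raw scores needs none of these.

**Theorem 4.1.** *Fix any distribution with $F(\cdot\mid x)$ continuous and $\mathbb E|V_1|<\infty$. Take $T_i=V_i$ and any $k=k_n\le N$ with $k_n\to\infty$. Then $\mathcal E\to0$.*

The moment condition can always be met by replacing $V$ with $\arctan V$, which leaves the oracle set unchanged.

**Pointwise conditional coverage.** A statement at every feature value needs regularity.

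**Assumption 4.2.** The features lie in $[0,1)^p$ and have density in $[1/L,L]$. Moreover, $\sup_v|F(v\mid x)-F(v\mid x')|\le L\|x-x'\|$ for all $x,x'\in[0,1)^p$.

For $n\ge2$ and $0<h_0\le1$, put

$$\varepsilon_n=K_1\Big\{h_0\log n+\sqrt{\log n/(nh_0^p)}\Big\},$$

where $K_1$ is the constant in Lemma A.5.

**Theorem 4.3.** *Under Assumption 4.2, use the ranks (2.1) with localizer $H_{h_0}$, and let $k\le\varepsilon_n^{-2}$. Then $\mathcal E\le K/k$, and for every $x_0\in[0,1)^p$,*

$$\big|\mathbb P\{Y_N\in C(X_N)\mid X_N=x_0\}-\alpha\big|\le\mathbb E[\Delta\mid X_N=x_0]\le K/\sqrt k.$$

The choices $h_0=n^{-1/(p+2)}$ and $k=\lfloor\varepsilon_n^{-2}\rfloor$ give the example in the Introduction.

## 5 Discussion

The marginal guarantee of LCP extends to all locations and scales. At a regular distribution, a procedure can have $\mathcal E\to0$ together with a distribution-free gap of at most $\lambda_n/n$ for all localizers $H_h(x_0,\cdot)$ if and only if $\lambda_n\to\infty$.

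The results have limitations. Our constants grow at least exponentially with $p$, and the sets are randomized. Like Guan's theorem, Theorem 2.1 averages over the calibration data. With the ranks (2.1), we have not shown that the accepted scores form an interval, although the variants in Section 3.2 have this property. Theorem 4.3 uses Euclidean distance and an upper bound on the density, which Guan's Theorem 5.2 does not require. We have not evaluated the method numerically.

## Appendix A: Supplemental lemmas

Call a cell *degenerate* if its features all coincide. For $x$ in a starting cube, let $\ell(x)$ be the side of the smallest processed cube containing $x$. Put $\ell_0=(k/N)^{1/p}$.

**Lemma A.1.**

*(i) The construction terminates, and its output sets partition the starting cubes. There are at most $KN/k$ cells. A nondegenerate cell has at most $2k$ members.*

*(ii) The features of each nondegenerate cell $S$ lie in an axis-parallel box $R_S$ inside a starting cube. Its sides have lengths in $[d_S,3d_S]$, where $0<d_S\le\ell(x)$ for $x\in R_S$. No point lies in more than $2p$ of these boxes.*

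*(iii) Under the feature assumption of Theorem 2.1(iii), there is $K_2$ such that for all $x,x_0\in[0,1)^p$ and $t\ge K_2$,*
$$\mathbb P\{\ell(x)\ge t\ell_0\mid X_N=x_0\}\le Ke^{-\kappa kt^p}.$$

**Lemma A.2.** *For $c\in\mathcal B$, integer $s\in[p,r]$ and $g\in C^s(\mathbb R^p)$,*

$$\Big|\sum_{i=1}^N(c_i-\alpha)g(X_i)\Big|\le K\sqrt k\int\ell(x)^{s-p}|D^sg(x)|\,dx.$$

*The integral is over the starting cubes, and $K$ depends only on $p$ and $r$.*

For the next two lemmas, fix the features and a cell $S$. Let $\mathcal L\subseteq\mathbb R^S$ consist of the evaluations of polynomials of degree less than $r$. Let $\mathcal F$ be the convex hull of the vectors $\pm(\mathbf 1\{X_i\le u\})_{i\in S}$. The vector $f$ always ranges over $\mathcal L+\operatorname{span}\mathcal F$, and

$$\|f\|_*=\min\{t\ge0:f\in\mathcal L+t\mathcal F\}.$$

Fix $0<b\le\min(\alpha,1-\alpha)$. The constant in Lemma A.4 depends on the level only through $b$. Define

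$$\psi(t,a)=\int_0^a\big(\alpha-\mathbf 1\{t\le\alpha+u\}\big)du,\qquad\omega(a)=\frac12\int_0^{|a|}\min(u,b)\,du,$$

$$\Psi_t(f)=\sum_{i\in S}\psi(t_i,f_i)-\sqrt k\,\|f\|_*,\qquad\Phi(f)=\sum_{i\in S}\omega(f_i)+\sqrt k\,\|f\|_*.$$

The function $\omega$ is even and convex, with $\omega(2a)\le4\omega(a)$. It satisfies

$$\kappa\min(a^2,16)\le\omega(a)\le a^2/4,\qquad\omega(a+a')\le2\omega(a)+2\omega(a'). \tag{A.1}$$

**Lemma A.3.** *For $t\in\mathbb R^S$,*

$$\min_{c\in\mathcal B_S}\sum_{i\in S}\big(c_i-\mathbf 1\{t_i\le\alpha\}\big)(t_i-\alpha)=\max_f\Psi_t(f).$$

*Any minimizer $c$ and maximizer $f$ satisfy $c_i=1$ if $t_i<\alpha+f_i$, and $c_i=0$ if $t_i>\alpha+f_i$.*

**Lemma A.4.** *Let $(U_i)_{i\in S}$ be independent and uniform on $[0,1]$, and let $0\le e\le b$. There is a function $\Xi\ge0$ of $(U_i)_{i\in S}$, with $\mathbb E\Xi\le K$, that changes by at most $2$ when one argument changes and satisfies*

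$$\Psi_t(f)\le\Xi+4|S|e^2-\tfrac12\Phi(f)$$

*for all $f$ and all $t$ with $\max_i|t_i-U_i|\le e$.*

The last lemma is a version of Guan's Lemma A.4 that is uniform in the score value.

**Lemma A.5.** *Under Assumption 4.2, if $K_1=K_1(p,L)$ is large enough, the ranks (2.1) with localizer $H_{h_0}$ satisfy $\mathbb P\{\max_ie_i>\varepsilon_n\mid X_N=x_0\}\le1/n$ for every $x_0\in[0,1)^p$.*

## Appendix B: Proofs of the proposition and theorems

### B.1 Proof of Proposition 2.4

Let $X$ equal $0$, $h_n\log2$ and $x_n=nh_n$ with probabilities $1/4$, $1/4$ and $1/2$. Take $V(x,y)=y$. With an independent uniform $U$, let $Y=1+U$ at the middle site and $Y=U$ at the other two.

The localizer equals $1/2$ between the first two sites and is at most $2e^{-n}$ between either of them and the third. By the Glivenko–Cantelli theorem, the ranks at the three sites are

$$\tfrac23U_i,\qquad\tfrac13+\tfrac23U_i,\qquad U_i,$$

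up to an error that tends to zero in probability, uniformly in $i$. For $t\in[2/3,1]$, the limiting fraction of ranks above $t$ is $\frac14\cdot\frac32(1-t)+\frac12(1-t)=\frac78(1-t)$.

The LCP threshold therefore converges to $1-\frac87(1-\alpha)$, which exceeds $2/3$. This is also the limiting coverage at $x_n$. Finally, $g_n$ equals $1$ at $x_n$ and tends to $0$ at the other sites. ∎

### B.2 Proof of Theorem 2.1 and Corollary 2.2

The output sets depend only on the unordered features, and the minimum-norm solution is unique. Hence $\hat c$ is equivariant, and exchangeability gives

$$\operatorname{gap}(g)=\mathbb E[g(X_N)(\hat c_N-\alpha)]=\frac1N\,\mathbb E\sum_{i=1}^N(\hat c_i-\alpha)g(X_i).$$

Part (i) follows from (2.2) with $\pi=1$. Part (ii) follows from Lemma A.2 with $s=p$. For part (iii), Lemma A.1(iii) gives $\mathbb E\ell(x)^{s-p}\le K\ell_0^{s-p}$. Now apply Lemma A.2 and Fubini's theorem.

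For the corollary, put $g_\eta(x)=\exp\{-(\|x\|^2+\eta^2)^{1/2}\}$. By homogeneity in $(x,\eta)$, derivatives of order $j\ge1$ of the square root are bounded by $K\|x\|^{1-j}$. The chain rule gives

$$|D^pg_\eta(x)|\le Ke^{-\|x\|}(1+\|x\|^{1-p}).$$

This bound is integrable and independent of $\eta$. Apply (ii) to $g_\eta((\cdot-x_0)/h)$ and let $\eta\to0$ to obtain the first claim. The second claim is the first one at level $\alpha'$. ∎

### B.3 Proof of Theorem 3.1

The variables $U_i=F(V_i\mid X_i)$ are i.i.d. uniform and independent of the features. Put $c_i^*=\mathbf 1\{U_i\le\alpha\}$. For $c\in[0,1]^N$, define

$$\rho(c)=\sum_i(c_i-c_i^*)(U_i-\alpha)=\sum_i|c_i-c_i^*|\,|U_i-\alpha|.$$

Let $c^\circ$ be the minimum-norm minimizer of $\rho$ over $\mathcal B$. By Lemmas A.3 and A.4 with $e=0$, each cell contributes at most $K$ to the expectation of $\rho(c^\circ)$ given the features. Lemma A.1(i) then gives

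$$\mathbb E\rho(c^\circ)\le KN/k. \tag{B.1}$$

The vectors $\hat c$ and $c^\circ$ have equal sums, so optimality of $\hat c$ implies $\sum_i(\hat c_i-c_i^\circ)(T_i-\alpha)\le0$. Therefore

$$\rho(\hat c)-\rho(c^\circ)\le\sum_i|\hat c_i-c_i^\circ|\,e_i\le\tfrac12\rho(\hat c)+\tfrac12\rho(c^\circ)+\sum_ie_i\mathbf 1\{|U_i-\alpha|<2e_i\}.$$

Since $U_i$ is independent of $e_i$, the last sum has expectation at most $4N\delta^2$. Thus $\mathbb E\rho(\hat c)\le KN/k+8N\delta^2$.

Condition on $(Z_1,\dots,Z_n,X_N,W)$. The event $A=\{Y_N\in C(X_N)\triangle C^*(X_N)\}$ has probability $\Delta$, and $\{|U_N-\alpha|\le t\}$ has probability at most $2t$. So the conditional mean of $|U_N-\alpha|\mathbf 1_A$ is at least $\int_0^\infty(\Delta-2t)_+dt=\Delta^2/4$.

On the other hand, $\mathbb P(A\mid Z_1,\dots,Z_N)=|\hat c_N-c_N^*|$. Exchangeability now gives $\mathcal E\le4\,\mathbb E\rho(\hat c)/N$. ∎

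### B.4 Proof of Theorem 3.2

We use a change of measure of Hammersley–Chapman–Robbins type. Throughout, $C^*$, $\Delta$ and $\mathcal E$ refer to $P_0$. For every $x_0\in[0,1)^p$, the function $g=\phi((\cdot-x_0)/h)$ satisfies

$$\kappa h^p\le\mathbb Eg^2\le\mathbb Eg\le Kh^p,$$

where $g$ is evaluated at $X_N$. The integral of $\mathbb E_0[g\Delta^2]$ over $x_0\in[0,1)^p$ is at most $h^p\mathcal E\int\phi$. Fix an $x_0$ with $\mathbb E_0[g\Delta^2]\le Kh^p\mathcal E$.

Let $\xi(x,y)=\mathbf 1\{y\in C^*(x)\}-\alpha$, and define

$$\frac{dP_1}{dP_0}=1-k^{-1/2}g\,\xi\in[0,2].$$

Since $\mathbb E_0[\xi\mid X]=0$, this is a distribution with the same feature law. The likelihood ratio $\Lambda$ of the $n$ calibration observations satisfies $\mathbb E_0\Lambda^2\le(1+Kh^p/k)^n\le K$, and it is independent of $X_N$. Under $P_1$, the Cauchy–Schwarz inequality gives

$$\begin{aligned}\operatorname{gap}(g)&\le\mathbb E_1[g\xi]+2\,\mathbb E_0[\Lambda g\Delta]\\&\le-\frac{\alpha(1-\alpha)}{\sqrt k}\,\mathbb Eg^2+2\big(\mathbb E_0\Lambda^2\cdot\mathbb Eg\big)^{1/2}\big(\mathbb E_0[g\Delta^2]\big)^{1/2}\\&\le-h^p\big(\kappa k^{-1/2}-K\sqrt{\mathcal E}\big).\end{aligned}$$

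As $h^p=k/N$, the theorem follows once its constant is chosen small enough. ∎

### B.5 Proof of Theorem 4.1

Use $c^*$ and $c^\circ$ from Section B.3; neither depends on $T$. By (B.1), for every $t>0$,

$$\frac1N\,\mathbb E\sum_i|c_i^\circ-c_i^*|\le2t+\frac K{kt}.$$

The left side therefore tends to zero.

Let $q(x)$ be the conditional $\alpha$-quantile of the score. Markov's inequality gives $|q(x)|\le\mathbb E[|V_1|\mid X_1=x]/\min(\alpha,1-\alpha)$, so $q(X_1)$ is integrable. Put $\zeta_i=V_i-q(X_i)$. Almost surely, $\zeta_i\ne0$ and $c_i^*=\mathbf 1\{\zeta_i<0\}$.

Take $g\in C_c^\infty(\mathbb R^p)$. We have $\sum_i(\hat c_i-c_i^\circ)V_i\le0$, and Lemma A.2 applies to both $\hat c$ and $c^\circ$. Hence

$$\sum_i|\hat c_i-c_i^*||\zeta_i|=\sum_i(\hat c_i-c_i^*)\zeta_i\le\sum_i|c_i^\circ-c_i^*||\zeta_i|+\sum_i|q-g|(X_i)+K\sqrt k\int|D^pg|.$$

Divide by $N$ and take expectations. The first term on the right tends to zero by truncation, because the $\zeta_i$ have a fixed integrable law. The third tends to zero because $k\le N$. The second can be made arbitrarily small, since $C_c^\infty$ is dense in $L^1$ of any probability measure on $\mathbb R^p$.

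Thus $\mathbb E[|\hat c_N-c_N^*||\zeta_N|]\to0$. For every $t>0$,

$$\mathcal E\le\mathbb E|\hat c_N-c_N^*|\le\mathbb P(|\zeta_1|\le t)+t^{-1}\mathbb E[|\hat c_N-c_N^*||\zeta_N|].$$

Let $n\to\infty$ and then $t\to0$. ∎

### B.6 Proof of Theorem 4.3

Lemma A.5 gives $\delta^2\le\varepsilon_n^2+1/n$, so the bound on $\mathcal E$ follows from Theorem 3.1. For the pointwise bound, condition on $X_N=x_0$. We may assume that $k$ exceeds a large constant, so that $e=k^{-1/2}\le b$.

*The cell of the test point.* Let $I\ni x_0$ be the largest dyadic cube whose side $a$ satisfies $La^p\le k/(4N)$. Then $a$ has order $\ell_0$. By equivalence of norms, every polynomial $\pi$ of degree less than $r$ satisfies $a\sup_I\|\nabla\pi\|\le K\sup_I|\pi|$. We can therefore divide $I$ into a constant number of congruent subcubes so that each such $\pi$ has $|\pi|\ge|\pi(x_0)|/2$ throughout at least one subcube.

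By Lemma A.1(iii) and Chernoff's inequality, the following hold with probability at least $1-Ke^{-\kappa k}$:

- $\ell(x_0)<K_2\ell_0$;
- every dyadic cube of side $a$ within distance $\sqrt pK_2\ell_0$ of $x_0$ holds at most $k$ features;
- each of the chosen subcubes of $I$ holds at least $\kappa k$ features.

Fix features with these properties. Every $Q'$ in the construction holds more than $k$ features, so $I$ contains no $Q'$. Following the recursion, $I$ lies in the smallest processed cube $Q$ containing $x_0$.

If $\nu(Q)>2k$, the first two properties show that its $Q'$ is a cube of side larger than $a$. This $Q'$ is disjoint from $I$, and the boxes of step 4 are unions of dyadic cubes of side $a$. In either case, the test cell $S$ contains every index with $X_i\in I$, and $|S|\le2k$.

*The level at the test point.* Let $\hat f$ maximize $\Psi_T$ on $S$, so that $\Psi_T(\hat f)\ge\Psi_T(0)=0$. On the event $\max_ie_i\le e$, Lemma A.4 gives

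$$\Phi(\hat f)\le\Theta:=2\Xi+16.$$

Hence $\hat f_i=\pi(X_i)+w_i$ for a polynomial $\pi$ of degree less than $r$, with $\max_i|w_i|\le\Theta/\sqrt k$.

If $|\pi(x_0)|>4\Theta/\sqrt k$, then at least $\kappa k$ indices have $|\hat f_i|\ge|\pi(x_0)|/4$. This implies $\kappa k\,\omega(\pi(x_0)/4)\le\Theta$. By (A.1) and $\Theta\ge1$, in all cases

$$\min(|\hat f_N|,1)\le K\Theta/\sqrt k.$$

By Lemma A.3, $\hat c_N\ne c_N^*$ requires $|U_N-\alpha|\le e+|\hat f_N|$. As $|U_N-\alpha|\le1$, it requires $|U_N-\alpha|\le K\Theta/\sqrt k$.

Let $\Xi'$ be $\Xi$ with $U_N$ replaced by an independent copy. Then $\Xi\le\Xi'+2$, and $\Xi'$ is independent of $U_N$ given the features. The last event therefore has probability at most $K\,\mathbb E(\Xi'+1)/\sqrt k\le K/\sqrt k$. Adding the exceptional probabilities $Ke^{-\kappa k}$ and $1/n$ completes the proof. ∎

## Appendix C: Proofs of the supplemental lemmas

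### C.1 Proof of Lemma A.1

(i) The boxes in step 4 lie in $Q\setminus Q'$. To see that they cover it, take $x\in Q\setminus Q'$. Among the faces that $x$ lies beyond, choose one with the largest $d$. Every coordinate $x_l$ then lies in $[a_l-d,b_l+d)$, so $x$ is in the box of that face.

By minimality of $Q'$, each of its children holds fewer than $\nu(Q)-k$ features. The recursion thus terminates and gives a partition.

Call a processed cube *heavy* if it holds more than $2k$ features. We claim that the recursion from a heavy $Q$ involves at most $\nu(Q)/k-1$ heavy cubes. Let $j$ be the number of heavy cubes it passes on directly, and use induction.

- If $j=0$, the count is $1\le\nu(Q)/k-1$.
- If $j=1$, it is at most $1+(\nu(Q)-k)/k-1$.
- If $j\ge2$, it is at most $1+\nu(Q)/k-j$.

This proves the claim. So at most $2^p(1+N/k)$ cubes are processed, and each outputs at most $2p$ sets. Every output set other than a single point holds at most $2k$ features.

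(ii) In steps 1 and 3, take $R_S=Q$. In step 4, take the box from which the output set was formed. Its side normal to the chosen face has length $d$.

Let $a'$ be the side of $Q'$. Since $d$ is a positive multiple of $a'$, we have $a'\le d$. In another direction, with face distances $d^-$ and $d^+$, the box has side $a'+\min(d,d^-)+\min(d,d^+)$. This is at most $3d$. It is at least $d$, because either one of $d^\pm$ is at least $d$, or it equals the side of $Q$.

The boxes associated with $Q$ consist of points whose smallest processed cube is $Q$. This gives both $d_S\le\ell(x)$ and the overlap bound.

(iii) Let $Q$ be the smallest processed cube containing $x$. Either $\nu(Q)\le2k$ or $Q'\ne Q$, so some child of $Q$ holds at most $2k$ features. For dyadic $u\le1$ with $n(u/2)^p\ge4Lk$, Chernoff's inequality for the calibration features gives

$$\mathbb P\{\ell(x)=u\mid X_N=x_0\}\le2^p\exp\{-n(u/2)^p/(8L)\}.$$

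Sum over dyadic $u\ge t\ell_0$. ∎

### C.2 Proof of Lemma A.2

Degenerate cells contribute zero by (2.2). For another cell $S$, map $R_S$ to the unit cube by increasing affine maps of the coordinates. This preserves (2.2) and (2.3). Write $x_i$ and $\tilde g$ for the transformed features and function.

We use a Koksma–Hlawka argument. In one variable,

$$v(x)=\int_0^1v(t)\,dt+\int_0^1\big(t-\mathbf 1\{x\le t\}\big)v'(t)\,dt.$$

Applying this in each coordinate gives, for $v\in C^p([0,1]^p)$,

$$v(x)=\sum_{\beta\in\{0,1\}^p}\int_{[0,1]^p}\prod_{j:\beta_j=1}\big(t_j-\mathbf 1\{x^{(j)}\le t_j\}\big)\,\partial^\beta v(t)\,dt.$$

On the unit cube, each product is a combination of at most $2^p$ indicators of the form in (2.3), with coefficients in $[-1,1]$. Hence

$$\Big|\sum_{i\in S}(c_i-\alpha)v(x_i)\Big|\le2^p\sqrt k\sum_{|\beta|\le p}\int_{[0,1]^p}|\partial^\beta v|. \tag{C.1}$$

Choose the polynomial $\pi$ of degree less than $s$ for which $\partial^\beta(\tilde g-\pi)$ has mean zero on the cube for all $|\beta|<s$. Repeated use of the $L^1$ Poincaré inequality gives

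$$\sum_{|\beta|\le s}\int_{[0,1]^p}|\partial^\beta(\tilde g-\pi)|\le K\int_{[0,1]^p}|D^s\tilde g|\le Kd_S^{s-p}\int_{R_S}|D^sg|.$$

By (2.2), subtracting $\pi$ does not change the sum over $S$. Apply (C.1) to $v=\tilde g-\pi$ and add over cells, using Lemma A.1(ii). ∎

### C.3 Proof of Lemma A.3

For $c\in[0,1]^S$, the supremum over $f$ of $-\sum_if_i(c_i-\alpha)-\sqrt k\|f\|_*$ is $0$ if $c\in\mathcal B_S$ and $+\infty$ otherwise. Add this expression to the objective. Linear programming duality allows the minimum and supremum to be exchanged, and both optima are attained.

For fixed $f$, the coefficient of $c_i$ is $t_i-\alpha-f_i$. Minimizing the $i$th term over $c_i\in[0,1]$ gives

$$\min(0,t_i-\alpha-f_i)-\min(0,t_i-\alpha)+\alpha f_i=\psi(t_i,f_i).$$

This proves the identity. Any pair of optimizers is a saddle point, which gives the last assertion. ∎

### C.4 Proof of Lemma A.4

We use two standard results.

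- *Convex hulls* (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.6.9). The symmetric convex hull of the indicators of a VC class has $L^2(\mu)$ log-covering number at most $K\eta^{-\gamma}$ at radius $\eta$, for every probability measure $\mu$. Here $K$ and $\gamma\in(0,2)$ depend only on the VC dimension, which is $p$ for the sets in (2.3).
- *Dudley's bound* (Vershynin, 2018, Theorem 8.1.6). Suppose a process has sub-Gaussian increments for a metric with covering numbers $\mathcal N(\eta)$. With probability at least $1-2e^{-u^2}$, its oscillation is at most $K\{\int_0^\infty\sqrt{\log\mathcal N(\eta)}\,d\eta+u\cdot\text{diameter}\}$.

*Step 1: centering.* Put $\psi_e(U,a)=\psi(U+e\operatorname{sgn}a,a)$. Monotonicity in the first argument gives $\psi(t,a)\le\psi_e(U,a)$ whenever $|t-U|\le e$. Since $e\le b$,

$$\mathbb E\psi_e(U,a)\le-\int_0^{|a|}\min(u-e,b)\,du\le-\omega(a)+4e^2.$$

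The second inequality uses $\min(u-e,b)\ge\frac12\min(u,b)-2e\mathbf 1\{u<2e\}$. Define

$$G(f)=\sum_{i\in S}\{\psi_e(U_i,f_i)-\mathbb E\psi_e(U_i,f_i)\},\qquad\Xi=\sup_f\{G(f)-\tfrac12\Phi(f)\}\ge0.$$

The inequality in the lemma follows.

Let $\bar f$ be $f$ with its coordinates clipped to $[-2,2]$. The integrand defining $\psi_e$ is nonrandom for $|u|\ge2$, so $G$ depends on $f$ only through $\bar f$. Changing one $U_i$ thus changes $G(f)$, and hence $\Xi$, by at most $2$. By Hoeffding's inequality, $G$ has sub-Gaussian increments for the metric $\|\bar f-\bar f'\|_2$. It remains to bound $\mathbb E\Xi$.

*Step 2: covering.* By (A.1), the set $\mathcal A_\sigma=\{\bar f:\Phi(f)\le\sigma^2\}$ has diameter at most $K\sigma$. Fix $0<\eta\le K\sigma$. Write each $f$ with $\Phi(f)\le\sigma^2$ as $\pi+w$, with $\pi\in\mathcal L$ and $w\in(\sigma^2/\sqrt k)\mathcal F$.

In a degenerate cell, $\mathcal F\subseteq\mathcal L$ and we take $w=0$. Otherwise $|S|\le2k$. In both cases, the convex hull bound divides these vectors $f$ into at most $\exp\{K(\sigma^2/\eta)^\gamma\}$ classes, within each of which $\|w-w'\|_2\le2\eta$.

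Within a class, $\pi-\pi'=f-f'-(w-w')$. By (A.1), this difference lies in

$$M=\Big\{v\in\mathcal L:\sum_i\omega(v_i)\le K\sigma^2\Big\}.$$

This is a symmetric convex body in $\mathcal L$. For $\theta\le1/2$, it is covered by $(3/\theta)^{\dim\mathcal L}$ translates of $\theta M$. Subdivide each class accordingly. Two members of a resulting class have $\pi-\pi'\in2\theta M$, so (A.1) and convexity give

$$\|\bar f-\bar f'\|_2^2\le2\|w-w'\|_2^2+2\sum_i\min\{(\pi_i-\pi_i')^2,16\}\le8\eta^2+K\theta\sigma^2.$$

Take $\theta$ to be a small constant times $\eta^2/\sigma^2$. Since $\dim\mathcal L\le K$, rescaling $\eta$ shows that the covering numbers of $\mathcal A_\sigma$ satisfy

$$\log\mathcal N(\eta)\le K(\sigma^2/\eta)^\gamma+K\log(K\sigma/\eta).$$

*Step 3: peeling.* The entropy integral of $\mathcal A_\sigma$ is at most $K(\sigma^{1+\gamma/2}+\sigma)$. Since $\gamma<2$ and $G(0)=0$, Dudley's bound gives a constant $\sigma_0$ such that

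$$\mathbb P\Big\{\sup_{\Phi(f)\le\sigma^2}G(f)>\sigma^2/8\Big\}\le2e^{-\kappa\sigma^2}\qquad\text{for }\sigma\ge\sigma_0.$$

Suppose this event occurs at none of the radii $2^j\sigma$, $j\ge0$. If $\Phi(f)\le\sigma^2$, then $G(f)\le\sigma^2/8$. If $4^{j-1}\sigma^2<\Phi(f)\le4^j\sigma^2$ for some $j\ge1$, then $G(f)\le4^j\sigma^2/8<\Phi(f)/2$. Hence $\mathbb P(\Xi>\sigma^2)\le Ke^{-\kappa\sigma^2}$ for $\sigma\ge\sigma_0$, and $\mathbb E\Xi\le K$. ∎

### C.5 Proof of Lemma A.5

Here $\hat F_i(v)=\sum_{j\ne i}p^H_{ij}\mathbf 1\{V_j<v\}$. Since $e_i\le1$, we may assume $\varepsilon_n<1$, and so $nh_0^p\ge K_1^2\log n$.

Put $B_i=\sum_jH_{h_0}(X_i,X_j)$. Every ball of radius $h_0$ centered in the unit cube has probability at least $\kappa h_0^p$. For large $K_1$, Chernoff's inequality and a union bound give $\min_iB_i\ge\kappa nh_0^p$ with probability at least $1-1/(2n)$.

Condition on such features. The mean of $\hat F_i(v)$ is $\bar F_i(v)=\sum_{j\ne i}p^H_{ij}F(v\mid X_j)$. Features farther than $2h_0\log n$ from $X_i$ have total weight at most $1/n$. Hence

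$$\sup_v|\bar F_i(v)-F(v\mid X_i)|\le L(2h_0\log n+\sqrt p/n)+1/B_i.$$

Also $\sum_j(p^H_{ij})^2\le1/B_i$. Apply Hoeffding's inequality on a grid of at most $n$ points that divides the range of the continuous function $\bar F_i$ into steps of at most $1/n$. Monotonicity and a union bound give

$$\sup_v|\hat F_i(v)-\bar F_i(v)|\le K\sqrt{\log n/B_i}+1/n\qquad\text{for all }i,$$

with probability at least $1-1/(2n)$. The sum of the two bounds is at most $\varepsilon_n$ when $K_1$ is large enough. ∎
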